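# All or Nothing: Randomized Distributed Weighted Set Cover When the Hypergraph Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed minimum weight vertex cover in hypergraphs of rank $f$, equivalently weighted set cover with frequency $f$. Every node knows the whole hypergraph in advance, and only the weights, which lie in $[1,W]$, are unknown. Algorithms may use shared randomness, and approximation ratios are in expectation.

Let $\rho_f(W)$ be the best ratio that can be guaranteed by drawing a cover without looking at the weights. For constants $f\ge2$ and $W$ and large maximum degree $\Delta$, we prove that $2\log\Delta/\log\log\Delta$ rounds on the vertex–edge incidence network cannot guarantee any constant ratio below $\rho_f(W)$. Message sizes and the number of vertices are unrestricted. We also prove that $\rho_2(W)=(W+1)/2$ and $\rho_f(W)=W-\Theta((W-1)/f^2)$.

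Consequently, for constant $\varepsilon\in(0,1]$, the worst-case round complexity of $(f+\varepsilon)$-approximation in this model is either $0$ or $(2+o(1))\log\Delta/\log\log\Delta$. For graphs, the jump occurs exactly at $W=3+2\varepsilon$.

## 1 Introduction

An instance of Minimum Weight Hypergraph Vertex Cover (MWHVC) consists of a hypergraph $G=(V,E)$ and positive vertex weights $w$. The task is to find a lightest set of vertices that meets every edge. We write $f$ for the largest size of an edge and $\Delta$ for the largest degree of a vertex. In the distributed problem, vertices are *servers*, edges are *clients*, and each client is linked to the servers it contains. All rounds in this paper are counted on this bipartite network.

Ben-Basat, Even, Kawarabayashi and Schwartzman [BEKS18] gave a deterministic $(f+\varepsilon)$-approximation that takes $O(\log\Delta/\log\log\Delta)$ rounds for constant $f$ and $\varepsilon$, whatever the weights are. This bound had been reached for weighted graphs [BCS17] and for unweighted hypergraphs [EGM18]. Its dependence on $f$ and $\varepsilon$ was improved in [BEKS19]. The matching lower bound is due to Kuhn, Moscibroda and Wattenhofer [KMW16].

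The contribution of [BEKS18] concerns the weights, but the weights play no part in the lower bound. The instances of [KMW16] are unweighted, and they are hard only because a node does not know where it is. This suggests a question. Suppose that the network of servers and clients is fixed and known, and only the prices of the servers vary. *How much must the weights vary before they alone force $\log\Delta/\log\log\Delta$ rounds, and what can be achieved in fewer rounds?*

Computation on a known network is studied as the *supported* model [SS13]. Lower bounds in that model, typically with an input that selects a subgraph, appear in [FHSS19, HWZ21, BBBO24]. We make no novelty claim for the bare fact that locality bounds survive when an adversary can switch edges off. Advance knowledge can also help a great deal. If the edges of a known graph appear independently at random, then a $(2+\varepsilon)$-approximate vertex cover takes only $\mathrm{poly}(1/\varepsilon)$ rounds [CDG26]. In our setting every edge is always present, and every weight is known up to a constant factor $W$. We know of no earlier lower bound for $(f+\varepsilon)$-approximation under these conditions.

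Our answer compares algorithms with *blind strategies*, which draw a random cover without reading any weight. Let $\rho_f(W)$ be the best expected ratio that blind strategies guarantee on all hypergraphs of rank at most $f$. We prove the following for constants $f\ge2$, $W\ge1$ and $\varepsilon\in(0,1]$.

- For every constant $r<\rho_f(W)$ and all large $\Delta$, there is a hypergraph on which ratio $r$ requires more than $2\log\Delta/\log\log\Delta$ rounds (Theorem 4.7). This holds with full knowledge of the hypergraph, shared randomness, unbounded messages, and only the two weights $1$ and $W$.
- For graphs, $\rho_2(W)=(W+1)/2$. In general, $\rho_f(W)=W-\Theta((W-1)/f^2)$ with absolute constants (Lemmas 4.5 and 4.6).
- With shared randomness, an $(f+\varepsilon)$-approximation takes no rounds if $\rho_f(W)\le f+\varepsilon$. Otherwise it takes $(2+o(1))\log\Delta/\log\log\Delta$ rounds in the worst case (Corollary 4.8). The jump is at $W=3+2\varepsilon$ for graphs and at $W=f+\varepsilon+\Theta(1/f)$ in general.

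The upper bound in the last item is the algorithm of [BEKS18], scheduled to use two rounds per iteration. So above the threshold that algorithm is optimal *including the leading constant*, even against algorithms designed for a single hypergraph. For example, suppose all prices in a graph start out equal and then each moves by a factor of at most $2$. In the worst case, no information kept from before the change shortens the computation of a $2.1$-approximation by even one percent.

Two limitations should be noted. Our hard hypergraphs are very large, so the bounds are in terms of $\Delta$ only. Also, the zero-round side of the threshold uses shared randomness. A deterministic algorithm gets ratio $W$ by storing a minimum cardinality cover, so for deterministic algorithms a window of values of $W$, of width $\Theta(1/f)$, remains open.

### 1.1 Tools and techniques

We turn a fast algorithm into a blind strategy. Start with a small hypergraph $H$ and $m$ weight functions that defeat every blind strategy on $H$. Place a copy of $H$ at each *site* of a large structure. The *color* of a site determines which weight function its copy receives. Sites are grouped into overlapping *blocks* of size $m$, and the copies in a block are connected so that the intersection of their solutions must cover $H$.

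For each color $s$ we build a random input, called world $s$, in which almost all sites have color $s$. We also build an input with a block whose $s$-th site sees what a typical site of world $s$ sees, for all $s$ at once. A good algorithm must serve every world well. The intersection of its solutions on this block is therefore a single random cover of $H$ that is good for all $m$ weight functions, a contradiction.

The worlds are an $m$-colored Markov version of the cluster trees of [KMW16]; see also [CL21]. To put all of them on one known hypergraph, we use a common finite cover, in the spirit of [AG81, Bow03].

The quantity $\rho_f(W)$ is a randomized form of relative regret with interval data [Ave05, MJC15], and we estimate it through the minimax theorem. Our example for large $f$ uses a biased long code, as in [DGKR05], and a coupling argument in the style of Marton [Mar86].

## 2 Problem Formulation

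All hypergraphs are finite, have at least one edge, and have no empty edge. We write $\mathrm{opt}(G,w)$ for the minimum weight of a cover of $G$. Logarithms are in base $2$.

**Algorithms for a known hypergraph.** In an *algorithm for $G$*, every node knows $G$ and its own place in $G$. The nodes share a random string that is independent of the input. Message sizes and local computation are unrestricted.

> **Input:** Each server $v$ receives its weight $w(v)\in[1,W]$.
>
> **Output:** Each server decides whether it belongs to $C$. The set $C$ must be a cover.
>
> **Objective:** The algorithm has *ratio* $r$ if $\mathbb E[w(C)]\le r\cdot\mathrm{opt}(G,w)$ for all $w\in[1,W]^V$.

After $2k+1$ rounds, the decision of a server depends only on the random string and on the weights of servers reachable through at most $k$ edges.

**Blind strategies.** A *blind strategy* for a hypergraph $H$ is a random cover whose law does not depend on $w$. It is in particular a zero-round algorithm. Let $\rho(H,W)$ be the best ratio of a blind strategy, and let
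$$\rho_f(W)\triangleq\sup\{\rho(H,W): H\text{ has rank at most } f\}.$$
For a cover $S$, let $w_S$ equal $1$ on $S$ and $W$ elsewhere. Let $c(x)\triangleq W-(W-1)x$.

**Claim 2.1.** *A blind strategy $C$ has ratio $r$ if and only if $\mathbb E[w_S(C)]\le r|S|$ for every cover $S$. Moreover,*
$$\rho(H,W)=\max_{x}\ \min_{C}\ \frac{\sum_{v\in C}c(x_v)}{\sum_v x_v}, \tag{1}$$
*where $C$ ranges over covers, and $x$ ranges over the vectors $x_v=\Pr[v\in S]$ of random covers $S$.*

*Proof.* The condition is necessary because $\mathrm{opt}(H,w_S)\le|S|$. Suppose that it holds. Taking $S$ of minimum cardinality shows that $r\ge1$. Let $S$ be optimal for some $w$. Then
$$\mathbb E[w(C)]-r\,w(S)=\sum_v w(v)\big(\Pr[v\in C]-r\cdot\mathbf 1_{v\in S}\big).$$
The coefficient of $w(v)$ is nonpositive on $S$ and nonnegative elsewhere. Replacing $w$ by $w_S$ therefore does not decrease the sum, and for $w_S$ the sum is at most $0$.

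Hence $\rho(H,W)$ is the value of the finite game with payoff $w_S(C)/|S|$. By the minimax theorem, it equals $\max_\mu\min_C\mathbb E_{S\sim\mu}[w_S(C)/|S|]$. Substitute the distribution $\mu'(S)\propto\mu(S)/|S|$. This is a bijection on distributions, and it turns the expectation into $\mathbb E_{\mu'}[w_S(C)]/\mathbb E_{\mu'}[|S|]$, which is the quotient in (1). ∎

## 3 The Hard Instances

### 3.1 Parameters and Notation

The construction starts from a hypergraph $H=(U,E_H)$ of rank at most $f$, integers $m\ge2$, $k\ge1$ and $q\ge2$, and weight functions $w_s:U\to[1,W]$ for $s\in\mathbb Z_m$. Elements of $\mathbb Z_m$ are called *colors*. For $-1\le t\le k$, let
$$n_t\triangleq q^{k+1-t},\qquad N_t\triangleq n_t+n_{t+1}+\dots+n_k .$$
Also let $N_{k+1}\triangleq0$, $D\triangleq N_{-1}$ and $\gamma\triangleq3km/q$. Note that $D\le2q^{k+2}$.

Let $F$ be the free product of $D$ cyclic groups of order $m$, with generators $a_1,\dots,a_D$. Its elements are *sites*, and the cosets $g\langle a_i\rangle$ are *blocks*. Every block has $m$ sites, every site lies in $D$ blocks, and the incidence graph of sites and blocks is a tree. Let $B_j$ be the set of sites reachable from the identity through at most $j$ blocks.

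The *view* of a coloring $\chi$ at a site $g$ is the coloring $h\mapsto\chi(gh)$ of $B_k$. We use the same terms for quotients of $F$. Distances between probability laws are in total variation.

### 3.2 Types

For each color $s$, *world $s$* has a finite set of *types*. Each type has a color and a level. The *root* type has color $s$ and level $k+2$.

Recursively, a type $\tau$ of level $\ell$ has a *family* $(\tau,t)$ for every $0\le t\le\ell-2$. This family consists of the *parent* $\tau$ and $m-1$ new types of level $t$, the *children*. There is one child of each color other than the color of $\tau$. Thus a family contains every color exactly once.

The root has *mass* $\pi=1$. A child in the family $(\tau,t)$ has mass
$$\pi(\tau)\cdot n_t/N_{t-1}\le\pi(\tau)/q. \tag{2}$$

### 3.3 The Process on the Tree

A site of type $\tau$ and level $\ell$ *draws* a block containing it by choosing one of the following.

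1. **Down.** For each $0\le t\le\ell-2$, with probability $n_t/D$, the block carries the family $(\tau,t)$.
2. **Up.** With probability $N_{\ell-1}/D$, the block carries the family in which $\tau$ is a child. For the root this probability is $0$.
3. **Plain.** Otherwise, all sites of the block get type $\tau$. This has probability $n_{-1}/D$ if $\ell\ge1$, and probability $0$ if $\ell=0$.

A family is placed on a block $g\langle a_i\rangle$ so that right multiplication by $a_i$ increases the color by one.

The *process of world $s$* gives the root type to the identity, which draws its $D$ blocks. Each newly typed site then draws its other $D-1$ blocks, and so on. All draws use independent randomness. Let $\mathcal L_s$ be the law of the resulting colors on $B_k$.

### 3.4 A Finite Quotient

Let $M$ be a large integer, divisible enough that all the counts below are integers. For each world $s$, take a set $X_s$ with $M\pi(\tau)$ points of each type $\tau$.

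Define a permutation $\sigma_s$ of $X_s$ whose cycles all have length $m$. For every family $(\tau,t)$, form $M\pi(\tau)n_t/D$ cycles, each listing one point of every type in the family in cyclic order of color. Arrange the remaining points of each type in cycles among themselves. By (2), the cycles of family $(\tau,t)$ use an $n_t/D$ fraction of the points of $\tau$ and an $N_{t-1}/D$ fraction of the points of each child. So, for every type, the fraction of its points in each kind of cycle is exactly the probability given in Section 3.3.

Conjugate $\sigma_s$ by $D$ type-preserving permutations of $X_s$, and let $a_1,\dots,a_D$ act as these conjugates. This defines a right action of $F$ on $X_s$. There are finitely many such actions, counting all worlds. Let $\Gamma$ be the quotient of $F$ by the intersection of all their kernels. Then $\Gamma$ is one fixed finite group, and each of these actions is an action of $\Gamma$.

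The random coloring $\chi_s$ of $\Gamma$ is defined as follows. Choose the $D$ conjugating permutations and a point $x\in X_s$ independently and uniformly. Let $\chi_s(g)$ be the color of $x\cdot g$.

### 3.5 The Hypergraph

The hypergraph $G$ has vertex set $U\times\Gamma$. For every block $Q$ of $\Gamma$, every $e\in E_H$ and every map $\phi:e\to Q$, it has the edge
$$\{(u,\phi(u)):u\in e\}.$$
Its rank is at most $f$, and its degree is at most $D\,|E_H|\,m^{f-1}$. A coloring $\chi$ of $\Gamma$ specifies the input $w(u,g)=w_{\chi(g)}(u)$. The hypergraph itself does not depend on $\chi$.

**Claim 3.1.** *If $S$ covers $H$, then $S\times\Gamma$ covers $G$. If $C$ covers $G$ and $Q$ is a block, then $\{u:\{u\}\times Q\subseteq C\}$ covers $H$.*

*Proof.* The first statement is immediate. If the set in the second statement misses an edge $e$, choose $\phi(u)\in Q$ with $(u,\phi(u))\notin C$ for each $u\in e$. This gives an edge of $G$ that $C$ misses. ∎

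## 4 Analysis

### 4.1 Local Views

A *branch of depth $j$* at a site $g$ consists of one block containing $g$ and everything behind that block, up to distance $j$ from $g$. The *$j$-class* of a type is defined recursively. If the level is at least $j$, the $j$-class is the color. Otherwise, it is the triple consisting of the $j$-class of the parent, the level, and the color. The $j$-class determines the $(j-1)$-class.

**Lemma 4.1.** *Let $0\le j\le k$. The law of the colors on a branch of depth $j$, drawn from a site of type $\tau$, depends only on the $j$-class of $\tau$. In particular, it does not depend on the world.*

*Proof.* We use induction on $j$. For $j=0$, the branch consists of the site alone. For $j\ge1$, it suffices to show that the $j$-class of $\tau$ determines the joint law of the $(j-1)$-classes on the first block. Indeed, given the types on that block, the rest consists of independent branches of depth $j-1$. Let $\ell$ be the level of $\tau$.

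If $\ell<j$, the $j$-class of $\tau$ determines $\ell$, and hence all the probabilities in Section 3.3. It also determines the $j$-classes of the parent of $\tau$, of the other children in the same family, and of the children of $\tau$.

If $\ell\ge j$, there are three possibilities for the block.

- For each $0\le t\le j-2$, it carries $(\tau,t)$ with probability $n_t/D$. The $(j-1)$-classes are then determined by $t$ and the color of $\tau$.
- It is plain with probability $n_{-1}/D$. Every $(j-1)$-class is then the color of $\tau$.
- Otherwise, it carries a family all of whose members have level at least $j-1$. The $(j-1)$-classes are then the $m$ colors in cyclic order.

This law depends only on the color of $\tau$. ∎

The next lemma places typical views of all the worlds on a single block.

**Lemma 4.2.** *There is a random pair $(i,\xi)$, with $i\in\{1,\dots,D\}$ and $\xi$ a coloring of $B_{k+1}$, such that for every color $s$ the law of the view of $\xi$ at $a_i^s$ is within $q^{-1/2}$ of $\mathcal L_s$.*

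*Proof.* Choose $i$ uniformly. Run the process of world $0$, conditioned on the block $\langle a_i\rangle$ carrying the family $(\text{root},k)$, and let $\xi$ be its coloring. The site $a_i^s$ has color $s$, and all sites of this block have level at least $k$.

Fix $s$ and $i$, and apply Lemma 4.1 to the branches leaving the block. It shows that the view at $a_i^s$ has the same law as the view at the identity in world $s$, conditioned on $\langle a_i\rangle$ carrying the family $(\text{root},k)$ of that world.

In the unconditioned process of world $s$, let $Y$ count the blocks at the identity that carry this family. Since $n_k=q$, we have $Y\sim\mathrm{Bin}(D,q/D)$. The average over $i$ of the conditioned laws has density $Y/q$ with respect to the unconditioned law. The distance between the two is $\frac12\mathbb E|Y/q-1|\le q^{-1/2}$. ∎

**Lemma 4.3.** *If $M$ is large enough, then $B_{k+1}$ maps injectively into $\Gamma$. Moreover, for all $s$ and all $g\in\Gamma$, the law of the view of $\chi_s$ at $g$ is within $\gamma$ of $\mathcal L_s$.*

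*Proof.* The point $x\cdot g$ is uniform and independent of the action, so we may take $g$ to be the identity.

A type is specified by a decreasing sequence of levels in $\{0,\dots,k\}$, with $m-1$ choices of color at each step. By (2), the total mass is at most $(1+(m-1)/q)^{k+1}$. Hence $x$ has the root type with probability at least $1-(k+1)(m-1)/q\ge1-2km/q$.

Condition on such an $x$. Reveal the points $x\cdot h$ for $h\in B_{k+1}$ one block at a time, moving outward, and stop if a point repeats. Each step reveals the cycle of some generator $a_i$ through a point whose $a_i$-cycle is not yet known. Given the past, the unrevealed cycles of $a_i$ are a uniformly random type-preserving placement of the remaining cycles of $\sigma_s$.

The number of steps is bounded independently of $M$, and each kind of cycle that occurs has $\Theta(M)$ copies. Therefore the kind of the next cycle follows the rule of Section 3.3 up to an error of $O(1/M)$. Its other $m-1$ points are new except with probability $O(1/M)$.

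For large $M$, we can thus couple the exploration with the process of world $s$ so that, with probability at least $1-1/q$, the types agree and no point repeats. The total error is at most $2km/q+1/q\le\gamma$. Since the points $x\cdot h$ are distinct with positive probability, the elements of $B_{k+1}$ are distinct in $\Gamma$. ∎

We fix such an $M$ from now on.

### 4.2 From an Algorithm to a Blind Strategy

**Lemma 4.4.** *Suppose that an algorithm for $G$ takes at most $2k+1$ rounds and has ratio $r$ on all inputs specified by colorings. Then there is a random cover $C^*$ of $H$ such that, for every color $s$ and every cover $S$ of $H$,*
$$\mathbb E[w_s(C^*)]\le r\big(w_s(S)+\gamma W|S|\big)+\big(\gamma+q^{-1/2}\big)W|U|.$$

*Proof.* Every edge of $G$ lies over a single block. Hence the decision of server $(u,g)$ is determined by $u$, $g$, the random string, and the view at $g$. For a coloring $\zeta$ of $B_k$, let $p_u(\zeta)$ be the probability that $(u,g)$ joins the cover when the view at $g$ is $\zeta$. The probability is over the random string and a uniform $g\in\Gamma$. By injectivity, every $\zeta$ is a possible view at every $g$. Let
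$$z_{s,u}\triangleq\mathbb E_{\zeta\sim\mathcal L_s}[p_u(\zeta)].$$

First run the algorithm on $\chi_s$. Under $\mathcal L_s$ the center always has color $s$. By Lemma 4.3, for uniform $g$, the probability that $(u,g)$ joins and $\chi_s(g)=s$ is at least $z_{s,u}-\gamma$. The expected cost is therefore at least $|\Gamma|\sum_u w_s(u)(z_{s,u}-\gamma)$.

Each site has a color other than $s$ with probability at most $\gamma$. So the cover $S\times\Gamma$ has expected weight at most $|\Gamma|(w_s(S)+\gamma W|S|)$. The approximation guarantee gives
$$\sum_u w_s(u)\,z_{s,u}\le r\big(w_s(S)+\gamma W|S|\big)+\gamma W|U|. \tag{3}$$

Next draw $(i,\xi)$ from Lemma 4.2 and an independent uniform $g\in\Gamma$. Give the site $gh$ the color $\xi(h)$ for each $h\in B_{k+1}$, which is possible by injectivity. Give all other sites color $0$. Let $C$ be the output of the algorithm on this input, and set
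$$C^*\triangleq\{u:\{u\}\times g\langle a_i\rangle\subseteq C\}.$$
By Claim 3.1, $C^*$ covers $H$. For every $s$, the site $ga_i^s$ is uniform and independent of $(i,\xi)$. Lemma 4.2 now implies
$$\Pr[u\in C^*]\le\Pr[(u,ga_i^s)\in C]\le z_{s,u}+q^{-1/2}.$$
Multiply by $w_s(u)$, sum over $u$, and apply (3). ∎

### 4.3 The Ratio of Blind Strategies

A single edge with $f$ vertices, with $x_v=1/f$ in (1), shows that
$$\rho_f(W)\ge W-(W-1)/f. \tag{4}$$
For upper bounds, let $x$ be the vector of a random cover $S$. By (1), to prove $\rho_f(W)\le r$ it suffices to construct a random cover $C$ with
$$\Pr[v\in C]\cdot c(x_v)\le r\,x_v\quad\text{for all }v. \tag{5}$$

**Lemma 4.5.** *For all $W\ge1$, $\rho_2(W)=(W+1)/2$.*

*Proof.* The lower bound is (4). For the upper bound, take independent copies $S_1,S_2,\dots$ of $S$. Each vertex $v$ performs a walk from $0$ whose $j$-th step is $+1$ if $v\in S_j$ and $-1$ otherwise. Let $C'$ consist of the vertices whose walks reach $2$ before $-2$. Almost surely, every walk reaches one of these values.

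The two walks of an edge $\{u,v\}$ always have a nonnegative sum. Suppose that the walk of $u$ reaches $-2$ first. Up to that time the walk of $v$ is at least $-1$, and at that time it is at least $2$. Hence $v\in C'$. The vertex of a singleton edge is always in $C'$. So $C'$ is a cover. Grouping the steps in pairs gives
$$\Pr[v\in C']=\frac{x_v^2}{x_v^2+(1-x_v)^2}\le2x_v^2.$$

Let $\lambda=(W-1)/(W+1)$. Take $C=C'$ with probability $\lambda$, and $C=S$ otherwise. With $y=2x_v-1$, we have
$$\Pr[v\in C]\le x_v(1+\lambda y),\qquad c(x_v)=\tfrac{W+1}{2}(1-\lambda y).$$
The product is at most $\frac{W+1}{2}x_v$, which is (5). ∎

**Lemma 4.6.** *For all $f\ge2$ and $W\ge1$,*
$$W-(W-1)\min\Big\{\frac1f,\frac{200}{f^2}\Big\}\ \le\ \rho_f(W)\ \le\ W-\frac{W-1}{f^2}.$$

*Proof.* **Upper bound.** Let $\lambda=(W-1)/(f^2W)$. With probability $\lambda$ take the cover $\{v:x_v\ge1/f\}$, and otherwise take $S$. If $x_v<1/f$, the left side of (5) is at most $(1-\lambda)Wx_v$. If $x_v\ge1/f$, it is at most
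$$(1+\lambda(f-1))\,c(1/f)\,x_v\le\big(c(1/f)+\lambda(f-1)W\big)x_v.$$
Both bounds equal $(W-(W-1)/f^2)\,x_v$.

**Lower bound.** By (4), we may assume $f\ge200$. Let $b=\lfloor f/4\rfloor$ and $p=1/b$. Then $p\le1/50$ and $10p^2\le200/f^2$. For a large integer $L$, let $\mu$ be the law of a subset of $[L]=\{1,\dots,L\}$ that contains each element independently with probability $p$. Put $K=10b^L$.

For each $A\subseteq[L]$, create $K\mu(A)$ *set vertices* labeled $A$. For each $i\in[L]$, create $K/10$ *point vertices* labeled $\{i\}$. The edges are all sets of at most $f$ vertices whose labels have union $[L]$. Let $S$ consist of the vertices whose labels contain a uniformly random $i\in[L]$. This is a cover. A vertex labeled $A$ has $x_v=|A|/L$, so $\sum_vx_v=K(p+1/10)$.

Fix a cover $C$, and let $\mathcal A$ be the collection of labels all of whose set vertices lie in $C$. Under $\mu$, the mean deviation of $|A|/L$ from $p$ is at most $L^{-1/2}$. So the set vertices contribute at least $K(\mu(\mathcal A)c(p)-WL^{-1/2})$ to the numerator of (1).

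Assign each element of $[L]$ independently to one of $b$ parts, uniformly at random. Each part has law $\mu$, and some part must lie in $\mathcal A$ because $C$ is a cover. Hence $\mu(\mathcal A)\ge p$. We distinguish two cases, with $o(1)$ referring to $L\to\infty$.

*Case 1: for some $i$, all point vertices labeled $\{i\}$ lie in $C$.* The quotient in (1) is at least
$$\frac{p\,c(p)+W/10}{p+1/10}-o(1)\ge W-10p^2(W-1)-o(1).$$

*Case 2: every $i$ has a point vertex outside $C$.* We show that $\mu(\mathcal A)\ge1/5$. The quotient is then at least $\frac{(1-p)W/5}{p+1/10}-o(1)\ge W-o(1)$.

Suppose instead that $\mu(\mathcal A)<1/5$, and let $\nu$ be $\mu$ conditioned on the complement of $\mathcal A$. The relative entropy, in natural units, satisfies $\mathrm{KL}(\nu\|\mu)<\ln(5/4)<1/4$.

We generate sets $A_1,\dots,A_{2b}$ one element at a time. Let $p_{j,i}$ be the conditional probability under $\nu$ that $i\in A_j$, given $A_j\cap[i-1]$. Lay arcs of lengths $p_{1,i},\dots,p_{2b,i}$ consecutively around a circle of length one. Choose a fresh uniform point of the circle, and put $i$ in $A_j$ if the $j$-th arc contains that point. Each $A_j$ then has law $\nu$.

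If no set receives $i$, then $\sum_jp_{j,i}<1$, so the average of the $p_{j,i}$ is below $p/2$. The binary relative entropy $\mathrm{KL}(a\|p)$ is convex in $a$ and is at least $(p-a)^2/(2p)$ for $a\le p$. For such an $i$, therefore,
$$\sum_j\mathrm{KL}(p_{j,i}\|p)\ge2b\cdot p/8=1/4.$$
By the chain rule, $\mathbb E\sum_{i,j}\mathrm{KL}(p_{j,i}\|p)=2b\,\mathrm{KL}(\nu\|\mu)<b/2$. Hence some outcome misses fewer than $2b$ elements.

For this outcome, choose a set vertex outside $C$ for each $A_j$, and a point vertex outside $C$ for each missed element. These at most $4b\le f$ vertices form an uncovered edge, a contradiction.

Letting $L\to\infty$ proves the lower bound. ∎

### 4.4 Putting It Together

**Theorem 4.7.** *Fix $f\ge2$, $W\ge1$ and $r<\rho_f(W)$. For every sufficiently large $\Delta$, there is a hypergraph $G$ of rank at most $f$ and degree at most $\Delta$ such that every algorithm for $G$ with ratio $r$ takes more than $2\log\Delta/\log\log\Delta$ rounds. This holds even if all weights lie in $\{1,W\}$.*

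*Proof.* Choose $H$ with $\rho(H,W)>r$. Let the functions $w_s$ list $w_S$ for all covers $S$ of $H$, with a repetition if needed to have $m\ge2$. Set $k=\lfloor\log\Delta/\log\log\Delta\rfloor$ and $q=\kappa k$, for an integer constant $\kappa$. Then $\gamma=3m/\kappa$ and $q^{-1/2}\le\kappa^{-1/2}$. We can therefore choose $\kappa$, independently of $\Delta$, so that
$$r'\triangleq r(1+\gamma W)+(\gamma+q^{-1/2})W|U|<\rho(H,W).$$

Suppose that an algorithm for $G$ has ratio $r$ and takes at most $2k+1$ rounds. By Lemma 4.4 and $|S|\ge1$, there is a random cover $C^*$ of $H$ with $\mathbb E[w_S(C^*)]\le r'|S|$ for every cover $S$. By Claim 2.1, this is a blind strategy of ratio $r'$, a contradiction. So at least $2k+2>2\log\Delta/\log\log\Delta$ rounds are needed.

Finally, the degree of $G$ is $O((\kappa k)^{k+2})$. For large $\Delta$ we have $\log(\kappa k)\le\log\log\Delta-1$. The logarithm of the degree is then at most $\log\Delta-k+2\log\log\Delta+O(1)$, which is less than $\log\Delta$. ∎

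**Corollary 4.8.** *Fix $f\ge2$, $W\ge1$ and $\varepsilon\in(0,1]$. Let $T(\Delta)$ be the least number of rounds in which every hypergraph of rank at most $f$ and degree at most $\Delta$ has an algorithm of ratio $f+\varepsilon$, in the model of Section 2. Then*
$$T(\Delta)=\begin{cases}0&\text{if }\rho_f(W)\le f+\varepsilon,\\[4pt](2+o(1))\dfrac{\log\Delta}{\log\log\Delta}&\text{otherwise.}\end{cases}$$
*For $f=2$, the first case holds exactly when $W\le3+2\varepsilon$. In general, the two cases are separated at a value $W=f+\varepsilon+\Theta(1/f)$.*

*Proof.* In the first case, the servers use their shared string to draw a cover from an optimal blind strategy. In the second case, combine Theorem 4.7 with Claim A.1 in the Appendix. Since $\rho_f(W)$ is nondecreasing in $W$, the location of the threshold follows from Lemmas 4.5 and 4.6. ∎

The construction also gives a trade-off, of the kind proved in [KMW16], when $W$ is not constant.

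**Corollary 4.9.** *For all $k\ge1$, $W\ge1$ and $\Delta\ge4$, there is a bipartite graph of degree at most $\Delta$ for which every algorithm with at most $2k+1$ rounds has ratio $\Omega(\min\{W,\Delta^{1/(k+2)}/k\})$.*

*Proof.* Let $q=\lfloor(\Delta/4)^{1/(k+2)}\rfloor$. If $q<400k$, the claim holds because every ratio is at least $1$.

Otherwise,' let $H$ be a single edge on two vertices, with $m=2$, $w_0=(1,W)$ and $w_1=(W,1)$. Then $G$ is bipartite and has degree at most $2D\le\Delta$. Every random cover $C^*$ of $H$ has $\mathbb E[w_s(C^*)]\ge W/2$ for some $s$. Apply Lemma 4.4 with $S$ consisting of the light endpoint. Since $\gamma=6k/q$ and $2(\gamma+q^{-1/2})\le1/4$, we obtain $r(1+6kW/q)\ge W/4$. ∎

## References

[AG81] D. Angluin and A. Gardiner. Finite common coverings of pairs of regular graphs. *J. Combin. Theory Ser. B*, 1981.

[Ave05] I. Averbakh. Computing and minimizing the relative regret in combinatorial optimization with interval data. *Discrete Optimization*, 2005.

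[BBBO24] A. Balliu, T. Boudier, S. Brandt, and D. Olivetti. Tight lower bounds in the supported LOCAL model. In *PODC*, 2024.

[BCS17] R. Bar-Yehuda, K. Censor-Hillel, and G. Schwartzman. A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds. *J. ACM*, 2017.

[BEKS18] R. Ben-Basat, G. Even, K. Kawarabayashi, and G. Schwartzman. Optimal distributed weighted set cover approximation. arXiv:1808.05809, 2018.

[BEKS19] R. Ben-Basat, G. Even, K. Kawarabayashi, and G. Schwartzman. Optimal distributed covering algorithms. arXiv:1902.09377, 2019.

[Bow03] L. Bowen. Periodicity and circle packings of the hyperbolic plane. *Geometriae Dedicata*, 2003.

[CDG26] K. Censor-Hillel, A. Dudeja, and G. Giakkoupis. Distributed stochastic graph algorithms. arXiv:2605.21248, 2026.

[CL21] C. Coupette and C. Lenzen. A breezing proof of the KMW bound. In *SOSA*, 2021.

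[DGKR05] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 2005.

[EGM18] G. Even, M. Ghaffari, and M. Medina. Distributed set cover approximation: primal-dual with optimal locality. In *DISC*, 2018.

[FHSS19] K.-T. Foerster, J. Hirvonen, S. Schmid, and J. Suomela. On the power of preprocessing in decentralized network optimization. In *INFOCOM*, 2019.

[HWZ21] B. Haeupler, D. Wajc, and G. Zuzic. Universally-optimal distributed algorithms for known topologies. In *STOC*, 2021.

[KMW16] F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: lower and upper bounds. *J. ACM*, 2016.

[Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.

[MJC15] A. Mastin, P. Jaillet, and S. Chin. Randomized minmax regret for combinatorial optimization under uncertainty. In *ISAAC*, 2015.

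[SS13] S. Schmid and J. Suomela. Exploiting locality in distributed SDN control. In *HotSDN*, 2013.

## A Two Rounds per Iteration

The algorithm and analysis in this appendix are those of [BEKS18]. We merge the tightness test with the raise test and choose the multiplier so as to obtain the leading constant. Only $f$, $\varepsilon$ and $\Delta$ need to be known.

Let $\beta=\varepsilon/(f+\varepsilon)$ and $\alpha=\max\{2,\log\Delta/(\log\log\Delta)^2\}$. In two initial rounds, each client collects the weights of its servers and announces $\mathrm{deal}_1(e)=\beta\min_{v\in e}w(v)/\Delta$. Write $d_i(v)=\sum_{e\ni v}\mathrm{deal}_i(e)$. Iteration $i\ge1$ consists of two rounds.

1. If $\sum_{j\le i}d_j(v)\ge(1-\beta)w(v)$, server $v$ joins $C$ and sends "covered". Otherwise, it sends "raise" if $d_i(v)\le\beta w(v)/\alpha$, and "stuck" if not.
2. Client $e$ sets $\mathrm{deal}_{i+1}(e)$ to $0$ if it receives "covered", to $\alpha\cdot\mathrm{deal}_i(e)$ if it receives only "raise", and to $\mathrm{deal}_i(e)$ otherwise. It tells its servers which case occurred.

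**Claim A.1.** *For constant $f$ and $\varepsilon$, this deterministic algorithm finds an $(f+\varepsilon)$-approximation within $(2+o(1))\log\Delta/\log\log\Delta$ rounds.*

*Proof.* We always have $d_i(v)\le\beta w(v)$. This holds for $i=1$, and the deals at $v$ grow only after $v$ sends "raise". Once $v$ joins, its later deals are zero. Thus $\delta(e)=\sum_i\mathrm{deal}_i(e)$ satisfies $\sum_{e\ni v}\delta(e)\le w(v)$ for every $v$. Weak duality gives
$$(1-\beta)\,w(C)\le f\sum_e\delta(e)\le f\cdot\mathrm{opt}(G,w),$$
and $f/(1-\beta)=f+\varepsilon$.

The deal of an edge $e$ never exceeds $\beta\min_{v\in e}w(v)$, so it is raised at most $\log_\alpha\Delta$ times. Each "stuck" message of $v$ accounts for more than $\beta w(v)/\alpha$ of $\sum_{e\ni v}\delta(e)$, so $v$ sends at most $\alpha/\beta$ of them. Every edge is therefore covered within
$$\log_\alpha\Delta+f\alpha/\beta+1=(1+o(1))\frac{\log\Delta}{\log\log\Delta}$$
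iterations. ∎
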